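# Fixed-time redesign of perturbed integrator chains under prescribed bounds on the output injection: a necessary and sufficient condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chain of $n\ge2$ integrators with a bounded disturbance can be brought to the origin by a chosen time $T_c$ through a time-varying injection of its first state $y_1$. The redesign theorem of Aldana-López, Gómez-Gutiérrez, Angulo and Defoort guarantees a bounded gain when a fixed-time system of order $n$ is already available. We replace this hypothesis by a necessary and sufficient condition. Let $\phi_1,\dots,\phi_n$ be continuous, nondecreasing and positive away from zero, and require the $i$-th correction term to have magnitude at most $\kappa^i\phi_i(|y_1|)$ before $T_c$. A fixed-time stable redesign with finite $\kappa$ exists if and only if $\phi_n$ is unbounded, $\phi_n(0)>0$ when there is a disturbance, and $\int_0^\infty\min_i(s/\phi_i(s))^{1/i}\,ds/s$ is finite. We determine the least $\kappa$ up to a factor depending only on $n$. Our redesign is uniformly stable, and its worst-case settling time is exactly $T_c$. In particular, one suitably superlinear correction term suffices at every order. The injections are memoryless, but are not required to factor into a function of time and a function of $y_1$. Measurements are assumed noise-free.

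**Index Terms.** Fixed-time stability, predefined time, output injection, online differentiators.

## I. Introduction

An observer or differentiator that must meet a deadline needs an Upper Bound on its Settling Time (*UBST*) that holds for every initial error [1]. Its error dynamics are typically a perturbed integrator chain with correction terms that depend on the measured error. Three approaches provide an *UBST* within this structure.

The first uses autonomous corrections, based on homogeneity at arbitrary order [2]–[5] or on general generating functions for first-order differentiation [6]. In these designs every correction term is superlinear. The second uses gains that diverge at the deadline [7], which entails a loss of uniform stability and robustness [8]. The third is the redesign of Aldana-López, Gómez-Gutiérrez, Angulo and Defoort [9, Theorem 1], developed further in [10]. It multiplies the corrections of an auxiliary system by powers of a time-varying gain. If the auxiliary system is fixed-time stable with a known *UBST*, this gain is bounded. The slack between the assigned and the least *UBST* can then be made small, at the cost of a larger gain. The need for such an auxiliary system is named in [9] as a limitation. Estimators that store past measurements, such as [11], have a different structure and are not considered here.

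These works do not determine how large the corrections must be. The closest converse result we know is that of Abdel Aal et al. [12]. They show that a bound on the speed of the whole state permits fixed-time convergence exactly when Osgood's integral is finite. Their bound is attained by a freely assigned radial vector field, so it does not decide what is possible for a given plant with one measured state.

In this Note we answer the question for the systems of [9], with a separate continuous, nondecreasing bound on each correction term, positive away from zero. We characterize the bounds that admit a fixed-time redesign, and we find the least gain up to a factor depending only on the order. No auxiliary system is needed and the *UBST* has no slack. Any one channel can carry all the superlinear growth. Some of the resulting designs are impossible for autonomous corrections that are odd and continuous away from zero. The price is that our gains depend on the measured error as well as on time, and oscillate rapidly.

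Several ingredients have precedents. For one channel, our integral is that of Osgood ($i=1$), of Keller and Osserman ($i=2$), or of Kiguradze and Kvinikadze [13], [14]. Leaving the target in order to gain control authority, and converting families of open-loop controls into feedback, are ideas of Coron [15], [16]. Stages of summable duration are used in [17]. Our way of reading a velocity from moving barriers is related to the scalar time-varying feedback of Sontag and Sussmann [18] and to equivalent control [19].

Section II states the problem and the results. Section III applies them to differentiators, and Section IV discusses limitations. The proofs are in the Appendix.

**Notation:** $\mathbb R_+=[0,\infty)$. We write $\|\cdot\|$ for the maximum norm and its induced norm, $B_R$ for the closed ball of radius $R$ about the origin, and $e_i$ for the coordinate vectors. For a vector $y$, $\bar y$ is obtained by deleting its first entry. The letter $C$, and the constants implied by $O(\cdot)$ in the proofs, depend only on $n$ and may change from line to line. The initial time is $0$.

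## II. Problem statement and main results

### A. Fixed-time stability

For $n\ge2$, consider
$$\dot y=H(y_1,t)+A_0y+D\delta(t),\tag{1}$$
where $A_0y=(y_2,\dots,y_n,0)^T$, $D=e_n$, and $\delta$ is measurable with $|\delta|\le L$. The *injection* $H:\mathbb R\times\mathbb R_+\to\mathbb R^n$ is Borel and bounded on bounded sets.

Solutions are those of the Filippov inclusion associated with (1), with $\delta$ ranging over $[-L,L]$. They exist locally in both time directions, they can be continued while they stay bounded, and uniform limits of solutions are solutions [20, §7]. We do not assume uniqueness. Every statement concerns all solutions.

**Definition 1.** System (1) is *fixed-time stable with UBST $T$* if its origin is Lyapunov stable and every solution starting at time $0$ extends to $\mathbb R_+$ and vanishes on $[T,\infty)$. It is *uniformly stable* if for each $\varepsilon>0$ there is $\eta>0$ such that $\|y(t_1)\|\le\eta$, at any $t_1\ge0$, implies $\|y(t)\|\le\varepsilon$ for $t\ge t_1$.

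### B. Problem statement

As in [9], the starting point is a system
$$\dot x=G(x_1)+A_0x+D\delta(t),\tag{2}$$
with $G$ Borel and locally bounded.

**Assumption 1.** The origin of (2) is globally asymptotically stable.

Levant's differentiator [21] is an example. The permitted size of the corrections is described by a *profile* $\phi=(\phi_1,\dots,\phi_n)$.

**Assumption 2.** Each $\phi_i:\mathbb R_+\to\mathbb R_+$ is continuous, nondecreasing, and positive on $(0,\infty)$.

Given $T_c>0$, a *redesign* is a system (1) with $H(s,t)=G(s)$ for $t\ge T_c$. It has *gain at most $\kappa$* if
$$|H_i(s,t)|\le\kappa^i\phi_i(|s|),\qquad s\in\mathbb R,\quad 0\le t<T_c,\quad 1\le i\le n.\tag{3}$$
During its time-varying phase, the redesign in [9] has the form $H_i=k(t)^iF_i(s)$. This satisfies (3) when $|k|\le\kappa$ and $|F_i(s)|\le\phi_i(|s|)$. We ask for which $\phi$ and $\kappa$ there is a fixed-time stable redesign with *UBST* $T_c$.

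### C. Main results

Define
$$\psi(s)=\min_{1\le i\le n}\left(\frac{s}{\phi_i(s)}\right)^{1/i},\qquad J=\int_0^\infty\psi(s)\,\frac{ds}{s},\qquad 
\kappa^*=\max\left\{\frac{J}{T_c},\left(\frac{L}{\phi_n(0)}\right)^{1/n}\right\}.$$
The last term is $0$ if $L=0$, and $+\infty$ if $L>0=\phi_n(0)$.

**Theorem 1.** *For each $n\ge2$ there is a constant $C_n$ such that the following holds under Assumptions 1 and 2, for all $L\ge0$, $T_c>0$ and $\kappa\in(0,\infty)$.*

*(i) If a redesign with gain at most $\kappa$ is fixed-time stable with UBST $T_c$, then $\phi_n$ is unbounded and $\kappa\ge\kappa^*/C_n$.*

*(ii) If $\phi_n$ is unbounded and $\kappa\ge C_n\kappa^*$, then there is a redesign with gain at most $\kappa$ that is uniformly stable and fixed-time stable, and whose least UBST equals $T_c$. For $t<T_c$ its injection is locally Lipschitz in $y_1$ away from $y_1=0$. If $L=0$, every solution with $y(0)\ne0$ first reaches the origin at time $T_c$.*

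*Proof.* See Appendix B. ∎

Up to a constant, $\psi(s)$ is the time that the best channel needs to double or halve an error $y_1$ of size $s$. The construction first moves $y_1$ outward, to where even a slowly growing $\phi_n$ is large. It then uses the last channel to reduce the unmeasured states, and finally brings $y_1$ back. Finiteness of $J$ bounds the duration of this trip independently of its length.

Theorem 1 immediately gives the existence criterion.

**Corollary 1.** *Under Assumptions 1 and 2, a fixed-time stable redesign with finite gain and UBST $T_c$ exists if and only if $\phi_n$ is unbounded, $J<\infty$, and either $L=0$ or $\phi_n(0)>0$.*

The theorem applies whenever a bounded-gain design from [9] or [10] does. Indeed, if such a design satisfies (3), then (i) shows that (ii) applies to the same profile with gain $C_n^2\kappa$. The original system can also be dispensed with.

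**Corollary 2.** *Let Assumption 2 and the conditions of Theorem 1(ii) hold. Repeat the injection constructed on $[0,T_c)$ with period $T_c$. Then (3) holds for all $t\ge0$, system (1) is uniformly stable, and a solution started at any time vanishes after at most $2T_c$.*

The next result shows that time dependence enlarges the set of feasible profiles, at least in comparison with odd autonomous corrections.

**Proposition 1.** *Let $G$ be odd and continuous away from zero, and let (2) be fixed-time stable with UBST $T$. Then*
$$|G_1(s)|\le4e^{2T}\sup_{|\xi|\le s}\|\bar G(\xi)\|,\qquad s>0.$$
*Consequently, $G_2,\dots,G_n$ cannot all have at most linear growth.*

Both results are proved in Appendix C.

### D. Examples: feasible and infeasible profiles

**Example 1.** Fix a channel $j$ and $p>0$. Take $\phi_j(s)=1+s\log^p(e+s)$, take $\phi_n(s)=\log(e+s)$ if $j\ne n$, and take $\phi_i=1$ in the remaining channels. Then $\psi(s)\le s^{1/j}$, and $\psi(s)\sim(\log s)^{-p/j}$ at infinity. For every $L$, a redesign with finite gain exists exactly when $p>j$. For $j=1$, no correction other than the first grows faster than a logarithm. Proposition 1 excludes this for the autonomous systems it covers.

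**Example 2.** Take $\phi_n(s)=1+s^2$ and $\phi_i(s)=\varepsilon\min\{s,1\}$ for $i<n$. Then $J\le2n$ for every $\varepsilon>0$, so the gain $C_n\max\{2n/T_c,L^{1/n}\}$ suffices. The first $n-1$ corrections can therefore be made uniformly as small as desired.

**Example 3.** The linear profile $\phi_i(s)=s$ and Levant's profile $\phi_i(s)=s^{(n-i)/n}$ both have $J=\infty$. These are the profiles of [9, Propositions 2 and 3]. No other choice of time dependence can make the gains in those propositions bounded.

## III. Application to the design of fixed-time differentiators

**Corollary 3.** *Let $H$ be given by Theorem 1(ii). Let $u$ be a signal whose $(n-1)$-th derivative is $L$-Lipschitz. Every solution of*
$$\dot z_i=H_i(z_1-u(t),t)+z_{i+1},\qquad i=1,\dots,n,\qquad z_{n+1}=0,$$
*satisfies $z_i(t)=u^{(i-1)}(t)$ for $t\ge T_c$. No earlier time has this property for all such signals and all initial states.*

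Indeed, the errors $y_i=z_i-u^{(i-1)}$ obey (1) with $\delta=-u^{(n)}$. With Example 2 and Corollary 2, one obtains exact fixed-time differentiators of every order for which $|\dot z_i-z_{i+1}|$, $i<n$, stays below any prescribed positive tolerance, whatever the initial error.

## IV. Conclusion

Under Assumption 2, the existence of a bounded-gain redesign is decided by one integral and by the behavior of $\phi_n$ at zero and at infinity. The same data give the least gain up to a factor depending on the order.

The construction shows what is possible and is not a tuning rule. Its stages accumulate at two instants, it can produce large transients, and we have not optimized $C_n$. We prove no robustness to noise or sampling. We also do not determine which profiles remain feasible when the product form of [9] is imposed.

## Appendix

### A. Preliminaries

A *stage* is a bounded Lipschitz injection on $\mathbb R\times[0,T]$ that vanishes on a strip around $s=0$. It *steers $X$ into $X'$ under $U$* if $y(0)\in X$ and $|\delta|\le U$ imply $y(T)\in X'$. A *level* is an integer power of $b=1+\alpha/5$, where $\alpha\in(0,1/18]$ is the constant of Lemma 6 below. The next three lemmas are proved in Appendix D.

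**Lemma 1.** *For each $\Delta\in(0,1]$ there is $\gamma\in(0,1]$, depending only on $n$ and $\Delta$, with the following property. Let $U\ge0$, $R>0$ and levels $r\le S$ satisfy*
$$\int_{r/2}^{6S}\psi(s)\,\frac{ds}s\le\gamma,\qquad R+U+r\le\gamma\min\{S,\phi_n(S)\}.\tag{4}$$
*Then a stage of duration at most $2n\Delta$ steers $B_R$ into $B_{(r+U)/\gamma}$ under $U$. It vanishes for $|s|\le r/2$ and satisfies $|H_i(s,t)|\le C\phi_i(\min\{|s|,6S\})$.*

The essential point is that the final radius does not depend on $R$. Next, let
$$X(\lambda,\Gamma)=\{y:|y_i|\le\Gamma\lambda^{i-1-n},\ 1\le i\le n\}.$$

**Lemma 2.** *There is $K\ge1$, depending only on $n$, with the following property. For $\lambda\ge1$, $U,T,\sigma>0$ and $\Gamma\ge KU$, there is a stage of duration $T$ with*
$$|H_n|\le K\Gamma,\qquad |H_i(s,t)|\le\min\{\sigma,|s|,\phi_i(|s|)\}\quad(i<n).$$
*Its solutions from $X(\lambda,\Gamma)$ with $|\delta|\le U$ stay in $B_{K\Gamma/\lambda}$, and lie in $X(2\lambda,\Gamma/2)$ for $t\ge K/\lambda$.*

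**Lemma 3.** *Let $L,T>0$, and let $\sigma:(0,T)\to(0,\infty)$ be bounded away from zero on compact intervals. There is a bounded injection $Q$ on $[0,T]$, locally Lipschitz in $s\neq0$, with*
$$|Q_n|\le K^2L,\qquad |Q_i(s,t)|\le\min\{\sigma(t),|s|,\phi_i(|s|)\}\quad(i<n),$$
*such that a solution of (1) with $H=Q$ that is at the origin at some time stays there until $T$.*

### B. Proof of the main theorem

**Proof of (i).** Take $\delta=0$. Integrating the last equation gives $|y_n(0)|\le T_c\kappa^n\sup\phi_n$ for every initial state. Hence $\phi_n$ is unbounded.

Take $\delta=L$ and $y(0)=0$. Stability forces $y\equiv0$, so the last equation gives $L\le\kappa^n\phi_n(0)$.

To bound $J$, we use the Landau–Kolmogorov inequality on a half-line [22]. If $2\le i\le n$, $u^{(i-1)}$ is locally absolutely continuous, and $u,u^{(i)}$ are bounded, then
$$\|u'\|_\infty\le C\|u\|_\infty^{1-1/i}\|u^{(i)}\|_\infty^{1/i}.$$
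Take $\delta=0$ and $y(0)=Re_1$. For $0\le t\le T_c$ put
$$u_i(t)=\int_0^t\frac{(t-\xi)^{i-1}}{(i-1)!}\,\kappa^i\phi_i(|y_1(T_c-\xi)|)\,d\xi,\qquad Y=\sum_{i=1}^nu_i,$$
and put $u_i=0$ for $t<0$. Variation of constants from $y(T_c)=0$ gives $|y_1(T_c-t)|\le Y(t)$. The function $Y$ is nondecreasing, so on $(-\infty,t]$ we have $0\le u_i\le Y(t)$ and $0\le u_i^{(i)}\le\kappa^i\phi_i(Y(t))$. Therefore, wherever $Y>0$,
$$\dot Y\le C\kappa\sum_iY^{1-1/i}\phi_i(Y)^{1/i}\le C\kappa\,Y/\psi(Y).$$
Since $Y(0)=0$ and $Y(T_c)\ge R$, we obtain $\int_0^R\psi(s)\,ds/s\le C\kappa T_c$. Let $R\to\infty$. ∎

**Proof of (ii).** Let $\gamma_j$ be the constant of Lemma 1 for $\Delta=2^{-j}$, $j\ge0$. Put $T_*=8n+2K$.

*Step 1: normalization.* It suffices to treat the case
$$T_c=T_*,\qquad J\le\gamma_0,\qquad L\le\phi_n(0),\tag{5}$$
and to obtain $|H_i|\le C_*\phi_i$ in place of (3), with $C_*\ge1$ depending only on $n$.

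To see this, note that the substitution $t=T\hat t$, $\hat y_i=T^{i-1}y_i$ replaces $(\phi_i,L,J,T_c)$ by $(T^i\phi_i,T^nL,J/T,T_c/T)$. It preserves $\kappa$ and $\kappa^*$, so we may assume $T_c=T_*$. If $C_n\ge C_*T_*/\gamma_0$, the profile $\tilde\phi_i=(\kappa/C_*)^i\phi_i$ satisfies (5), and $C_*\tilde\phi_i\le\kappa^i\phi_i$.

Assume (5). All stages below are designed under $U=(1+K^2)L$.

*Step 2: from a ball $B_{R_0}$ to the origin.* If $L>0$, put $R_0=\Gamma=\max\{K,4/\gamma_0\}U$, so that $B_{R_0}=X(1,\Gamma)$. For $j\ge0$, Lemma 2 with $\sigma=1$ gives a stage of duration $K2^{-j}$ that steers $X(2^j,\Gamma)$ into $X(2^{j+1},\Gamma/2)$. Its last component is at most $K\Gamma\le CL\le C\phi_n(0)$.

If $L=0$, choose levels $S_j\le2^{-j}/6$ with $\int_0^{6S_j}\psi(s)\,ds/s\le\gamma_j$. Put
$$\rho_j=\tfrac12\gamma_j\min\{S_j,\phi_n(S_j)\},\qquad R_0=\rho_0.$$
Lemma 1, with $\Delta=2^{-j}$, $S=S_j$ and a level $r\le\min\{\rho_j,\gamma_j\rho_{j+1}\}$, gives a stage that steers $B_{\rho_j}$ into $B_{\rho_{j+1}}$.

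We call these the *inner* stages. In both cases they have a common bound, and their target sets shrink to the origin.

*Step 3: from any state to $B_{R_0}$.* Choose a level $r_0$ with $2(r_0+U)/\gamma_0\le R_0$. For $j\ge1$, choose a level $r_j\ge2j$ with $\int_{r_j/2}^\infty\psi(s)\,ds/s\le\gamma_j$, and put $R_j=2(r_j+U)/\gamma_j$. Then $R_j\to\infty$. The same integral bound holds for $j=0$ by (5).

As $\phi_n$ is unbounded, (4) holds with $\gamma=\gamma_j$, $r=r_j$, $R=R_{j+1}$ and a sufficiently large level $S$. This gives an *outer* stage $j$ that steers $B_{R_{j+1}}$ into $B_{R_j/2}$.

Place the outer stages consecutively in the order $\dots,2,1,0$, accumulating at time $0$. Follow them by the inner stages in the order $0,1,2,\dots$. The total duration is some $T'\le T_*$. Call the resulting injection $H^\circ$, with $H^\circ=0$ at times $0$ and $T'$.

*Step 4: convergence and invariance.* If $L=0$, put $H=H^\circ$. If $L>0$, each stage steers its initial set into a compact subset of the interior of the next initial set. By Gronwall's inequality, it still reaches that next set when sufficiently small inputs are added in channels $1,\dots,n-1$. These tolerances define a positive step function $\sigma$ on $(0,T')$. Take the corresponding $Q$ from Lemma 3 and put $H=H^\circ+Q$. The last component of $Q$ counts as a disturbance, since $|Q_n+\delta|\le U$. In both cases $|H_i|\le C_*\phi_i$.

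For each $t>0$, $H$ is bounded on $\mathbb R\times[t,T']$. Thus solutions from any initial time extend to $T'$. A solution starting at time $0$ is bounded near that time. For all large $j$, it therefore lies in $B_{R_{j+1}}$ at the start of outer stage $j$. By induction it lies in the initial set of every later stage. Hence $y(T')=0$.

Each time in $[0,T')$ has a neighborhood on which $H^\circ$ vanishes for small $|s|$. Locally in time, only $Q$ acts near the origin, and nothing acts there if $L=0$. By Lemma 3, or by uniqueness for the linear system, no solution leaves the origin.

*Step 5: removing the slack.* Let $T''\in(0,T']$ be the least time at which all solutions starting at time $0$ vanish. Keep $H$ only on $[0,T'')$, and delay it by $T_c-T''$. On the initial gap, if there is one, use zero when $L=0$ and an injection from Lemma 3 when $L>0$. This injection is bounded, so solving backward shows that every state is attained at the end of the gap. Put $H=G$ from time $T_c$ on. By Assumption 1, solutions then stay at the origin. The least *UBST* is exactly $T_c$.

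If $L=0$, only finitely many outer stages are nonzero on any bounded set of values of $s$. Hence $H^\circ$ is locally Lipschitz in $s$, uniformly on $[0,t]$ for each $t<T'$. By uniqueness, no nonzero solution vanishes before $T'$. So $T''=T'$, and after the delay every nonzero solution settles at $T_c$.

*Step 6: uniform stability.* Suppose it fails on $[0,T_c]$. Then, for some $\varepsilon>0$, there are solution arcs in $B_\varepsilon$ whose initial points tend to $0$ and whose final points have norm $\varepsilon$. By the bound on $H$ they are equi-Lipschitz. A subsequence converges to a solution that leaves the origin, which is impossible. Stability of (2) extends the conclusion to $\mathbb R_+$. ∎

### C. Proofs of Corollary 2 and Proposition 1

**Proof of Corollary 2.** The construction on $[0,T_c)$ does not use $G$. A solution started at any time extends to the next multiple of $T_c$, vanishes by the following one, and stays at the origin. Applying Step 6 on these two periods gives uniform stability. ∎

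**Proof of Proposition 1.** Take $\delta=0$. Put $a=|G_1(s)|$ and $g=\sup_{|\xi|\le s}\|\bar G(\xi)\|$, and suppose $a>4e^{2T}g$. On a subinterval of $[0,T]$ where $|x_1|<s$, the quantity $\|\bar x\|+g$ changes by a factor of at most $e^T$ in either direction.

Suppose $G_1(s)<0$. Start from $x(0)=a'D$, where $a'=ae^{-T}/4>e^Tg$. On $[0,T]$, until $|x_1|$ first equals $s$, we have $\|\bar x\|\le a/2$. At such a first time $|x_1|$ would be strictly decreasing, which is impossible. So $|x_1|<s$ on $[0,T]$, and $x_n(T)\ge a'-Tg>0$, a contradiction.

Suppose $G_1(s)>0$. Start from $aD$, and let $t_1$ be the last time at which $\|\bar x\|=a/2$. From then on, $|x_1|$ is strictly increasing whenever it equals $s$. Since $x(T)=0$, we must have $|x_1|<s$ on $[t_1,T]$. Thus $a/2\le e^Tg$, again a contradiction.

Finally, if $\bar G$ has at most linear growth, then so does $G$. The profile $\phi_i(s)=1+s$ has $J=\infty$, which contradicts Theorem 1(i). ∎

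### D. Auxiliary results

A *triangular feedback* is a bounded Lipschitz map $f:\mathbb R^n\times[0,T]\to\mathbb R^n$ whose $i$-th component depends only on $y_1,\dots,y_i,t$. Its closed loop is
$$\dot y=f(y,t)+A_0y+D\delta,\qquad|\delta|\le U.\tag{6}$$
Lemmas 4 and 5 replace such a feedback by an injection with almost the same bounds. We then construct the feedbacks needed for Lemmas 1–3.

**Lemma 4.** *Let $V\ge1$, $0<\mu\le1$ and $0<\theta\le\mu^2/(21V^2)$. There are Lipschitz functions $\pi:\mathbb R^2\to[0,1]$ and $\hat v:\mathbb R^2\to[-2V,2V]$ with the following property. If $I$ is an interval of length $\theta$, $v:I\to[-V,V]$ is $V$-Lipschitz, and $\dot x=v(t)-\mu\pi(x,t)$ on $I$, then*
$$\int_I|\hat v(x(t),t)-v(t)|\,dt\le5\mu\theta.$$

*Proof.* Put $\eta=V\theta\le\mu$ and $q=\eta\theta$. For $w$ in the finite set $\mathcal W=\eta\mathbb Z\cap[-2V,2V]$, define
$$\pi_w(x,t)=\max\{0,\,1-\operatorname{dist}(x-wt,q\mathbb Z)/\nu\},$$
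where $\nu\in(0,q/2)$ is chosen below. Put
$$\pi=\max_w\pi_w,\qquad \hat v=\frac{\sum_ww\,\pi_w}{\max\{1/2,\sum_w\pi_w\}}.$$

Let $v^*=\max_Iv$, so that $v\ge v^*-\eta$ on $I$. Choose $w\in\mathcal W$ with $v^*-\mu<w\le v^*-\mu+\eta$. Whenever $x-wt\in q\mathbb Z$, we have $\pi=1$ and $\dot x-w<0$. Hence $x-wt$ increases by at most $q$ over $I$. On the other hand, $\dot x-w\ge\mu(1-\pi)-2\eta$. It follows that $\int_I(1-\pi)\le3\eta\theta/\mu$. So $\pi<1/2$ for a total time of at most $6\eta\theta/\mu$.

Now take any $w\in\mathcal W$ with $|w-v^*|>3\mu$. Then $x-wt$ is monotone, with speed between $\mu$ and $4V$. Thus $\pi_w>0$ for a time of at most $(4V\theta/q+2)\,2\nu/\mu$. Choose $\nu$ so that $|\mathcal W|$ times this bound is at most $\eta\theta/\mu$.

Outside a set of measure at most $7\eta\theta/\mu$, the value $\hat v$ is therefore a convex combination of numbers within $3\mu$ of $v^*$. There $|\hat v-v|\le4\mu$, and elsewhere $|\hat v-v|\le3V$. The integral is at most $4\mu\theta+21V\eta\theta/\mu\le5\mu\theta$. ∎

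**Lemma 5.** *Let $f$ be a triangular feedback that vanishes for $|y_1|\le r$, where $r>0$. For $R,\varepsilon>0$ and $U\ge0$ there is a stage $H$, vanishing for $|s|\le r/2$, such that*
$$|H_i(s,t)|\le\sup_{y:\,y_1=s}|f_i(y,t)|+\varepsilon,$$
*where $\varepsilon$ may be omitted for $i=n$. Solutions of (1) and (6) with the same initial state in $B_R$ and the same disturbance $|\delta|\le U$ differ by at most $\varepsilon$ on $[0,T]$.*

*Proof.* We eliminate $y_{k+1}$ for $k=n-1,\dots,1$ in turn. Put $d=r/(2n)$. Let $g$ be the current triangular feedback. It depends only on $\xi=(y_1,\dots,y_k)$, $y_{k+1}$ and $t$, and it vanishes for $|y_1|\le a$. Initially $g=f$ and $a=r$.

Take a Lipschitz $\chi:\mathbb R\to[0,1]$ equal to $0$ for $|s|\le a-d$ and to $1$ for $|s|\ge a-d/2$. Define
$$\tilde g_i=\begin{cases}g_i,&i<k,\\ g_k-\mu\chi(y_1)\pi(y_k,t),&i=k,\\ g_i\big(\xi,\ \hat v(y_k,t)-g_k(\xi,t),\ t\big),&i>k,\end{cases}$$
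with $\mu,\pi,\hat v$ as in Lemma 4. This is a triangular feedback that depends only on $(\xi,t)$ and vanishes for $|y_1|\le a-d$.

Whatever $\mu,\pi,\hat v$ are, $\|\tilde g\|\le\sup\|g\|+1$. So there is $V\ge1$, independent of them, such that along all solutions of the $\tilde g$-loop from $B_R$ the functions $y_1$ and $v=y_{k+1}+g_k(\xi,t)$ are $V$-Lipschitz and $|v|\le V$. Given $\mu$, partition $[0,T]$ into equal intervals whose length $\theta$ is allowed in Lemma 4 and satisfies $V\theta\le d/2$. Use this $V$ and $\theta$ to define $\pi$ and $\hat v$.

On an interval where $|y_1|\le a$ throughout, $\tilde g_i=g_i=0$ for $i>k$. On every other interval $\chi(y_1)=1$ throughout, so $\dot y_k=v-\mu\pi(y_k,t)$ and Lemma 4 applies. Along the solution we therefore have
$$\int_0^T\|\tilde g-g\|\,dt\le(1+5\operatorname{Lip}g)\,\mu T.$$
Apply Gronwall's inequality with the Lipschitz constant of the $g$-loop, which does not depend on $\mu$. For small $\mu\le\varepsilon$, the solutions of the two loops differ by at most $\varepsilon/n$.

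After $n-1$ steps only $y_1$ and $t$ remain. The substitutions never alter $y_1$, so they do not increase the supremum of a component at fixed $(y_1,t)$. Each channel $k<n$ receives one added term of size at most $\varepsilon$. ∎

From now on, $W=\|\bar y\|+U$.

**Lemma 6.** *There are $\alpha\in(0,1/18]$ and $C_0\ge1$, depending only on $n$, with the following property. Let $0<h\le1$ and $0<\ell\le a$. Consider either*

- *an outward ($+$) or inward ($-$) shift: any $i\le n$, and $Z(y)=\pm\ell\operatorname{sign}(y_1)e_1$; or*
- *a contraction: $i=n$ and $Z(y)=-(0,\bar y)$.*

*There is a triangular feedback on $[0,h]$, called a pulse, that acts only in channel $i$, is bounded by $C_0\ell/h^i$, and vanishes for $|y_1|\le a$ and for $t\in\{0,h\}$. All solutions of (6) satisfy*
$$\|y(h)-y(0)-\alpha\vartheta Z(y(0))\|\le C_0hW(0),\tag{7}$$
*where $\vartheta\in[0,1]$ depends on $y(0)$. We have $\vartheta=0$ if $|y_1(0)|\le2a$, and $\vartheta=1$ if $|y_1(0)|\ge3a$ and $8h\|\bar y(0)\|\le\ell$.*

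*Proof.* Put $\tau=t/h$, $z_j=h^{j-1}y_j/\ell$ for $j\le i$, and $f_i=\ell h^{-i}g(z,\tau)$. With $A$ the $i\times i$ upper shift matrix and $y_{n+1}=\delta$,
$$z'=Az+e_i\big(g(z,\tau)+h^iy_{i+1}/\ell\big).\tag{8}$$
By controllability, there is a smooth row $\Xi(\tau)$, vanishing at $0$ and $1$, such that $P(\tau)=\int_0^\tau e^{-A\xi}e_i\Xi(\xi)\,d\xi$ satisfies $P(1)=I$. Choose $\alpha$ so that $\alpha\|P(\tau)\|\le1/18$ for all $\tau\in[0,1]$ and $i\le n$.

Write $[x]_0^1=\min\{1,\max\{0,x\}\}$. For $\zeta\in\mathbb R^i$, with $\|\bar\zeta\|=0$ if $i=1$, put
$$\vartheta(\zeta)=\big[|\zeta_1|-2a/\ell\big]_0^1\,\big[2-8\|\bar\zeta\|\big]_0^1.$$
The value $\vartheta(z(0))$ has the stated properties. Let $N(\zeta)$ be $\pm\vartheta(\zeta)\operatorname{sign}(\zeta_1)e_1$ for a shift and $-\vartheta(\zeta)(0,\bar\zeta)$ for a contraction. Then $\|N\|\le1$ and $\operatorname{Lip}N\le9$. Hence
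$$\Theta_\tau(\zeta)=e^{A\tau}\big(\zeta+\alpha P(\tau)N(\zeta)\big)$$
is a bijection whose inverse is $2e$-Lipschitz. Define $g(z,\tau)=\alpha\,\Xi(\tau)N(\Theta_\tau^{-1}z)$.

The derivative $\partial_\tau\Theta_\tau$ is bounded on the support of $N$, because $A\zeta$ does not involve $\zeta_1$. So $g$ is bounded and jointly Lipschitz, with constants depending only on $n$. If $g(z,\tau)\ne0$, then
$$|z_1|>2a/\ell-(e-1)/4-e/18>a/\ell.$$
Thus the feedback vanishes for $|y_1|\le a$.

Without the term in $y_{i+1}$, the solutions of (8) are exactly $\Theta_\tau(z(0))$. The channels after $i$ receive no feedback, so $|y_{i+1}|\le eW(0)$. Gronwall's inequality gives $\|z(1)-\Theta_1(z(0))\|\le Ch^iW(0)/\ell$. This is an error $O(hW(0))$ in each $y_j$ with $j\le i$.

In the original coordinates, $\Theta_1$ applies $e^{Ah}$ to the first $i$ entries of $y(0)+\alpha\vartheta Z(y(0))$. This changes them by $O(h\|\bar y(0)\|)$. The remaining entries change by $O(hW(0))$, which proves (7). ∎

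**Proof of Lemma 1.** We fix a small $\theta$, depending only on $n$ and $\Delta$, with $4C_0\theta\le\alpha$. Its final size is determined in Step 3. We then take $\gamma$ small in terms of $n$ and $\theta$. Put
$$R'=6^n(R+U),\qquad\beta=1-\alpha/2,\qquad h_0=\theta(1-\beta^{1/n})/3.$$
Let $S'\le6S$ be the least level that is at least $3S$. A *shift at level $s$* has $a=\ell=s$ and $h=\psi(s)$, and uses a channel attaining the minimum that defines $\psi(s)$. A *burst* consists of three consecutive parts:

- (a) outward shifts at the levels $r,br,\dots,S$;
- (b) contractions with $a=S$, $\ell_m=8R'\beta^m$ and $h_m=h_0\beta^{m/n}$, for $0\le m<M$, where $R'\beta^M\le r$;
- (c) inward shifts at the levels $S',S'/b,\dots,r$.

Since $\psi(s)/s$ is nonincreasing, $(1-1/b)\psi(s)\le\int_{s/b}^s\psi(\xi)\,d\xi/\xi$. By (4), for small $\gamma$ each part lasts at most $\theta/3$, and $8R'\le\min\{S,h_0^n\phi_n(S)\}$. A shift at level $s$ in channel $i$ is bounded by $C_0\phi_i(s)$. A contraction is bounded by $8C_0R'/h_0^n\le C_0\phi_n(S)$.

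Let $f$ consist of $n$ bursts separated by $n-1$ *pauses* of length $\Delta$, on which $f=0$. This is a triangular feedback. It vanishes for $|y_1|\le r$ and satisfies $|f_i|\le C_0\phi_i(\min\{|y_1|,6S\})$. Taking $\theta\le\Delta$, it lasts at most $2n\Delta$.

Consider a solution of (6) from $B_R$. We examine it only at *checkpoints*, the endpoints of pulses and pauses. By (7), $W$ grows by a factor of at most $2$ within a burst, and shrinks by a factor of at most $2$ during (c). It grows by a factor of at most $e$ during a pause. So it grows by at most $6^n$ between any two checkpoints, and $W\le R'$. Over consecutive pulses of a burst, the errors in (7) sum to at most $2C_0\theta$ times the value of $W$ before the first of them.

*Step 1: each burst ends with*
$$|y_1|\le5r+C\theta W.\tag{9}$$
Suppose the burst starts with $|y_1|\le S$, as the first one does. The outward shifts add at most $\alpha Sb/(b-1)\le6S$, and the errors add at most $S$. So (c) starts with $|y_1|\le8S\le5bS'$. Let $W_c$ be the value of $W$ at that time.

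Apart from its error, an inward shift never increases $|y_1|$. At a level $s\ge16\theta W_c$, it subtracts $\alpha s$ whenever $|y_1|\ge3s$. As $5bs-\alpha s=5s$, induction shows that after each such level $|y_1|$ is at most $5s$ plus the errors accumulated in (c). At the end of the burst,
$$|y_1|\le5\max\{r,16b\theta W_c\}+2C_0\theta W_c.$$
Since $W_c\le2W$, this proves (9). After the following pause, $|y_1|\le5r+CR'\le S$ for small $\gamma$. Hence every burst starts with $|y_1|\le S$ and satisfies (9).

In Steps 2 and 3 we assume, for a contradiction, that
$$r+U\le\theta\|\bar y\|\quad\text{at every checkpoint.}\tag{10}$$
In particular, $W\le2\|\bar y\|$ there.

*Step 2: each burst starts with*
$$|y_1|<5r+100C_0\theta W.\tag{11}$$
Suppose not, and let $s_0$ be the largest level not exceeding $|y_1|/5$ at the start of the burst. Then $r\le s_0\le S$ and $s_0\ge|y_1|/6\ge16C_0\theta W$. The errors of the whole burst therefore sum to at most $s_0$. Also, $8h\|\bar y\|\le s$ before each outward shift at a level $s\ge s_0$.

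Apart from their errors, outward shifts never decrease $|y_1|$. Inductively, before the shift at a level $s\ge s_0$, $|y_1|$ is at least $5s$ minus the accumulated errors. It is thus at least $4s$, so $\vartheta=1$ and the shift adds $\alpha s=5bs-5s$. It follows that $|y_1|\ge4S$ at every checkpoint of (b).

If $\|\bar y\|\le R'\beta^m$ before contraction $m$, then $\vartheta=1$ for that contraction. By (7), it multiplies $\|\bar y\|$ by at most $1-\alpha+2C_0\theta\le\beta$. So (b) ends with $\|\bar y\|\le r$, contrary to (10).

*Step 3: the pauses contradict (10).* Each pulse multiplies $\bar y$ by a scalar in $[1/2,1]$, up to an error $O(h\|\bar y\|)$. It thus changes the direction $\bar y/\|\bar y\|$ by $O(h)$. A burst changes that direction by $O(\theta)$.

Let $\bar A$ be the $(n-1)\times(n-1)$ upper shift matrix, and put
$$E=e^{\bar A\Delta},\qquad c=\int_0^\Delta e_1^Te^{\bar At}\,dt.$$
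Let $p_k$ be the value of $\bar y$ at the start of pause $k$, for $k=0,\dots,n-2$. By (9) and (10), this pause ends with
$$\bar y=Ep_k+O(\theta\|p_k\|),\qquad y_1=cp_k+O(\theta\|p_k\|).$$
The first relation gives $p_k/\|p_k\|=E^kp_0/\|E^kp_0\|+O(\theta)$ by induction, since $\|E^{\pm1}\|\le e$. The second, with (10) and (11), gives $cp_k=O(\theta\|p_k\|)$. Hence
$$|cE^kp_0|\le C\theta\|p_0\|,\qquad k=0,\dots,n-2.\tag{12}$$

The rows $cE^k$ are linearly independent. Indeed, $cE^kp$ is the integral of the polynomial $e_1^Te^{\bar At}p$ over $[k\Delta,(k+1)\Delta]$. If all these integrals vanish, this polynomial of degree at most $n-2$ has $n-1$ zeros, so $p=0$. For $\theta$ small in terms of $n$ and $\Delta$, (12) therefore forces $p_0=0$. This contradicts (10).

*Step 4: conclusion.* At some checkpoint $\|\bar y\|<(r+U)/\theta$. The growth bound for $W$ and (9) give $\|y\|\le C(r+U)/\theta$ at the final time. Apply Lemma 5 with $\varepsilon\le\min\{r,\min_i\phi_i(r/2)\}$. For small $\gamma$, the resulting stage has all the required properties. ∎

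The next lemma shows that bounded changes in the last channel are harmless when confined to a thin strip around $y_1=0$.

**Lemma 7.** *Let $f$ be a triangular feedback with $f(0,t)=0$. Let $X$ be compact, $U,M\ge0$ and $\varepsilon>0$. For all sufficiently small $r>0$ the following holds. Suppose $y$ starts in $X$ and solves (6) with an added measurable input $u$ such that*
$$|u_n|\le M,\qquad|u_i|\le r\ \ (i<n),\qquad u(t)=0\ \text{ whenever }|y_1(t)|>r.$$
*Then $y$ stays within $\varepsilon$ of some solution of (6) that starts in $X$.*

*Proof.* Otherwise, take counterexamples with $r\to0$. Along a subsequence the trajectories converge uniformly, and the inputs and disturbances converge weakly-$*$. The limit satisfies
$$\dot y=f(y,t)+A_0y+D(\delta+u_n),$$
with $|\delta|\le U$ and $u_n=0$ almost everywhere outside $\mathcal Z=\{t:y_1(t)=0\}$.

A Lipschitz function has zero derivative almost everywhere on its zero set. Since $f$ is triangular and $f(0,t)=0$, we obtain successively $y_2=0,\dots,y_n=0$ and $\dot y=0$ almost everywhere on $\mathcal Z$. The limit therefore solves (6) with the disturbance equal to $0$ on $\mathcal Z$ and to $\delta$ elsewhere. This contradicts the choice of the counterexamples. ∎

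**Proof of Lemma 2.** Fix a row $k$ such that $A_0+Dk$ is Hurwitz. Put $z_i=\lambda^{n+1-i}y_i$ and $f=Dkz$. Then $\dot z=\lambda((A_0+Dk)z+D\delta)$, so solutions from $X(\lambda,\Gamma)$ satisfy
$$\|z(t)\|\le C(e^{-\lambda t/C}\Gamma+U).$$
For large $K$ and $\Gamma\ge KU$, this gives $|kz|,\|z\|\le K\Gamma/2$ at all times, and $\|z\|\le2^{-n-2}\Gamma$ for $t\ge K/\lambda$. Both claimed inclusions thus hold with a margin.

Saturating $kz$ at $K\Gamma$ does not change these solutions and makes $f$ a triangular feedback. Multiply it by a Lipschitz cutoff with values in $[0,1]$, equal to $0$ for $|y_1|\le r$ and to $1$ for $|y_1|\ge2r$. By Lemma 7, a margin remains when $r$ is small. Finally, apply Lemma 5 with $\varepsilon$ smaller than this margin and than $\sigma$, $r/2$ and every $\phi_i(r/2)$. ∎

**Proof of Lemma 3.** Put $\Gamma=KL$ and $r_1=1$. Given $r_m$, choose $\lambda_m\ge1$ with $K\Gamma/\lambda_m\le r_m/4$. Choose $t_m\in(0,T/(m+2))$ so small that every solution of
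$$\dot y=A_0y+u,\qquad\|u\|\le1+(1+K^2)L,$$
starting at the origin stays in $X(\lambda_m,\Gamma)$ for a time $t_m$.

Let $H^m$ be the stage of Lemma 2 on $I_m=[t_m,T-t_m]$, with $\lambda=\lambda_m$, $U=L$ and tolerance $\inf_{I_m}\sigma$. Choose $r_{m+1}\le r_m/2$ so small that $H^m$ vanishes for $|s|\le r_{m+1}$, and that Lemma 7 holds for $f=H^m$ with
$$X=X(\lambda_m,\Gamma),\qquad M=K^2L,\qquad\varepsilon=r_m/12,\qquad r=r_{m+1}.$$
The perturbed solutions in that lemma then stay in $B_{r_m/3}$.

Let $\chi_m$ be a Lipschitz cutoff with values in $[0,1]$, equal to $1$ for $|s|\le r_m/2$ and to $0$ for $|s|\ge r_m$. Put
$$Q(s,t)=\sum_{m\ge1}\mathbf 1_{I_m}(t)\,\chi_m(s)H^m(s,t).$$
The $m$-th term is nonzero only for $r_{m+1}<|s|<r_m$. So $Q$ has the stated bounds and regularity, and its Filippov regularization obeys the same bounds.

Take a solution that is at the origin at some time, and extend it by zero to earlier times. At time $t_m$ it lies in $X(\lambda_m,\Gamma)$. On $I_m$, as long as $|y_1|\le r_m/2$, it solves the $H^m$-loop with an added input allowed in Lemma 7. Any such arc can be continued with zero added input, so it lies in $B_{r_m/3}$. Thus $|y_1|$ never reaches $r_m/2$, and the solution stays in $B_{r_m/3}$ throughout $I_m$. Letting $m\to\infty$ shows that it is identically zero. ∎
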